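# A Giné–Götze–Mason Theorem for the Maximum of Many Independent Self-normalized Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** This manuscript considers $d$ independent self-normalized sums, each formed from $n$ IID copies of a fixed real random variable $X$. We determine when their largest absolute value can be approximated in Kolmogorov distance by the supremum norm of some centered Gaussian vector in $\mathbb R^d$ with unit variances. For fixed $d$, this is possible if and only if $X$ is centered and in the domain of attraction of the normal law. That condition is no longer necessary when $d\to\infty$. Without moment assumptions, we give necessary and sufficient conditions for the approximation to hold for slowly growing $d$, and for it to hold whenever $d\to\infty$ and $\log d=o(n)$. Among laws with balanced regularly varying tails of index $\alpha\in(0,2)$, the first property holds exactly when $\alpha\ge1$ and the centering and asymmetry take explicit values. The standard Cauchy law shifted by $0.362\ldots$ has both properties, although no coordinate is asymptotically normal.

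## 1 Introduction

Let $X$ be a real random variable with $\mathbb P(X\neq0)>0$, whose law does not change with $n$ or $d$. Given independent and identically distributed (IID) copies $X_{ij}$ of $X$, define
$$
T_{n,j}:=\frac{\sum_{i=1}^nX_{ij}}{\sqrt{\sum_{i=1}^nX_{ij}^2}},\qquad M_{n,d}:=\max_{1\le j\le d}|T_{n,j}|,
$$
with $0/0=0$.

For a single coordinate, the limit theory is well understood. Logan et al. (1973) found the limit laws under stable attraction. Giné et al. (1997) proved that the limit is standard normal exactly when $X$ is centered and in the domain of attraction of the normal law (DAN). Chistyakov and Götze (2004) characterized the remaining cases of convergence. Wang and Zhou (2026) recently obtained the corresponding converse for Hotelling's statistic in fixed dimension.

In growing dimension, the available results are sufficient conditions and worst-case thresholds over moment classes. Independent coordinates are treated by Fan et al. (2007) and Das (2024). Dependent coordinates are treated by Qiu et al. (2025), Su and Zhao (2026) and Wu et al. (2026). In these works the target is a prescribed Gaussian vector, and every coordinate is asymptotically normal. Chang et al. (2025) introduced the *best Gaussian approximation*,
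$$
\Delta_{n,d}:=\inf_R\,\sup_{t\in\mathbb R}\big|\mathbb P(M_{n,d}\le t)-\mathbb P(\|Z^R\|_\infty\le t)\big|,\qquad Z^R\sim N(0,R),\tag{1}
$$
where $R$ ranges over all $d\times d$ correlation matrices. This quantity makes sense for every law, and their bound shows that it can vanish without a finite variance.

This manuscript asks for the converse: does $\Delta_{n,d}\to0$ force $X$ to be centered and in DAN? We distinguish three regimes.

- **Fixed dimension:** $\Delta_{n,d}\to0$ as $n\to\infty$, for a given $d$.
- **Slowly growing dimension:** $\lim_{d\to\infty}\limsup_{n\to\infty}\Delta_{n,d}=0$.
- **Subexponential dimension:** $\Delta_{n,d_n}\to0$ whenever $d_n\to\infty$ and $\log d_n=o(n)$.

The answer is yes in the first regime and no in the other two. In each regime we identify all admissible laws. To our knowledge, these are the first necessary and sufficient conditions on the law of $X$ for (1) to vanish in growing dimension.

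The additional laws also bear on inference. Suppose the entries follow the shifted Cauchy law of Corollary 1.2, with $d\to\infty$ and $\log d=o(\sqrt n)$. Then the maximum test with the Gaussian Šidák critical value rejects with probability tending to its nominal level. Thus it behaves as it would for centered Gaussian data, although the entries have no mean and a nonzero median.

**Notation.** We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. The relations $a\sim b$ and $a\asymp b$ mean, respectively, that $a/b\to1$ and that $a/b$ stays in a compact subset of $(0,\infty)$. Constants $c,C>0$ may change between occurrences and may depend on the law of $X$. We write $N_r$ for the maximum of $r$ independent copies of $|N(0,1)|$. For $r\le d$, repeating coordinates shows that $N_r$ is an admissible target in (1). We call $N_r$ *consistent* if its Kolmogorov distance from $M_{n,d}$ tends to zero.

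## 2 Main Results

Let $f(x):=x-x^2/2$. For $b\neq0$, define
$$
\psi(b):=\mathbb E e^{f(bX)}-1,\qquad H(b):=\mathbb E\frac{b^2X^2}{1+b^2X^2},\qquad \alpha(b):=\frac{2\,\mathbb E[f(bX)^2e^{f(bX)}]}{\mathbb E[b^2X^2e^{f(bX)}]}.
$$
These are finite for every law. For $b>0$, let $b^*$ be whichever of $b$ and $-b$ gives the larger value of $\psi$, with $b^*=b$ in a tie. Consider the following conditions:

- **(A)** $\psi(b^*)/H(b)\to0$ as $b\downarrow0$.
- **(B)** $\liminf_{b\downarrow0}\alpha(b^*)\ge1$.
- **(C)** $\psi(b)\le0$ for all sufficiently small $|b|$.

**Theorem 1.** *Let the entries $X_{ij}$ be IID copies of $X$, where $\mathbb P(X\ne0)>0$.*

*(i) For each fixed $d\geq1$, $\Delta_{n,d}\to0$ if and only if $X$ is centered and in DAN.*

*(ii) $\lim_{d\to\infty}\limsup_{n\to\infty}\Delta_{n,d}=0$ if and only if (A) and (B) hold.*

*(iii) $\Delta_{n,d_n}\to0$ for every sequence with $d_n\to\infty$ and $\log d_n=o(n)$ if and only if (A), (B) and (C) hold.*

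The conditions become explicit under stable attraction. For $1<\alpha<2$, put
$$
\kappa_\pm:=\int_0^\infty\big(e^{f(\pm x)}-1\mp x\big)\frac{dx}{x^{\alpha+1}},\qquad p_\alpha:=\frac{\kappa_-}{\kappa_--\kappa_+}.
$$
The integrands have constant signs, which give $\kappa_+<0<\kappa_-$. The inequality $\cosh x\le e^{x^2/2}$ gives $\kappa_++\kappa_-<0$. Hence $0<p_\alpha<1/2$; for example, $p_{3/2}\approx0.417$. Also put
$$
x_*:=\sqrt{2/\pi}\int_0^1s^2e^{s^2/2}\,ds=0.362\ldots
$$

**Corollary 1.1.** *Suppose that $\mathbb P(|X|>x)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$, and that $\mathbb P(X>x)/\mathbb P(|X|>x)\to p$. The approximation in Theorem 1(ii) holds if and only if one of the following is true:*

*(a) $1<\alpha<2$, $\mathbb EX=0$ and $p\in\{p_\alpha,1-p_\alpha\}$;*

*(b) $\alpha=1$, $p=1/2$ and $\big|\mathbb E[X\mathbf 1\{|X|\le x\}]\big|\big/\{x\,\mathbb P(|X|>x)\}\to\pi x_*/2$.*

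**Corollary 1.2.** *Let $d\to\infty$ and $\log d=o(n)$. Then $\Delta_{n,d}\to0$ for each of the following laws.*

*(a) The Cauchy law with scale $1$ and location $x_*$. Here $N_d$ is consistent if and only if $\log d=o(\sqrt n)$.*

*(b) For each $\alpha\in(1,2)$, a suitable centered law with $\mathbb P(|X|>x)=cx^{-\alpha}$ for $x\ge1$. Here $N_{\lceil d/\alpha\rceil}$ is consistent when $\log d=o(n^{1-\alpha/3})$.*

*(c) Every symmetric law in DAN, and every law with $\mathbb EX=\mathbb EX^3=0$ and $0<\mathbb EX^4<\infty$.*

**Remark 1 (On the range of dimensions).** For the target $N(0,I_d)$, the results of Fan et al. (2007) and Das (2024) reach $\log d=o(n^{1/3})$ under a third moment. Das (2024) reaches $o(n^{1/2})$ under a fourth moment and zero skewness. Part (c) shows that, for the maximum, freeing $R$ extends the latter range to $o(n)$. One cannot replace $o(n)$ by $O(n)$: for Rademacher entries and $d=4^n$, the maximum equals $\sqrt n$ with probability tending to one, so $\liminf\Delta_{n,d}\ge1/2$. For the laws in (a) and (b), the bound of Chang et al. (2025) does not vanish in any dimension.

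### 2.1 Sketch of the proof

We begin with notation used throughout the proofs. Write $T_n:=T_{n,1}$ and
$$
q_n(t):=\mathbb P(|T_n|>t),\qquad \Lambda(\lambda,b):=\log\mathbb Ee^{\lambda f(bX)},\qquad m(b):=\mathbb E\frac{bX}{1+b^2X^2}.
$$
Let $\mu_b(dx):=H(b)^{-1}x^2(1+x^2)^{-1}\mathbb P(bX\in dx)$, viewed as a probability measure on $[-\infty,\infty]$. If $g$ is smooth, vanishes at $0$ and has finite limits at $\pm\infty$, then
$$
\mathbb Eg(bX)=g'(0)m(b)+H(b)\int\tilde g\,d\mu_b,\qquad \tilde g(x):=\frac{(1+x^2)g(x)-g'(0)x}{x^2},\tag{2}
$$
and $\tilde g$ extends continuously to $[-\infty,\infty]$. In particular, $\psi(\pm b)=\pm m(b)+O(H(b))$. Therefore (A) implies
$$
|m(b)|\le CH(b)\quad\text{for all }b.\tag{3}
$$

Assume (3), and let $\beta_k\to0$ and $h_k\asymp H(\beta_k)$. Along a subsequence, $m(\beta_k)/h_k\to a$ and $H(\beta_k)\mu_{\beta_k}/h_k$ converges weakly to a nonzero finite measure $\mu$. Then
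$$
h_k^{-1}\mathbb Eg(\beta_kX)\to\mathcal L[g]:=ag'(0)+\int\tilde g\,d\mu.
$$
We call $\mathcal L$ a *limit functional* along $(\beta_k,h_k)$. With $\mathcal L$ acting in the variable $x$, set
$$
\ell(\lambda,z):=\mathcal L[e^{\lambda f(zx)}-1],\qquad H_{\mathcal L}(z):=\mathcal L\Big[\frac{z^2x^2}{1+z^2x^2}\Big],\qquad K(z):=\mathcal L[z^2x^2e^{f(zx)}].
$$
By (2), $\Lambda(\lambda,z\beta_k)/h_k\to\ell(\lambda,z)$ and $H(z\beta_k)/h_k\to H_{\mathcal L}(z)$, locally uniformly in $\lambda>0$ and $z\ne0$. Differentiating under the expectation gives the same for all derivatives. We call $\mathcal L$ *critical* if $\ell(1,z)=0$ for every $z>0$.

The proof has three parts. First, two constraints shared by all Gaussian maxima (Lemma 2) show that the approximation in (ii) forces, as $t\to\infty$,
$$
\limsup_{n\to\infty}q_n(t)\le\{2+o(1)\}\bar\Phi(t),\tag{4}
$$
$$
\liminf_{n\to\infty}q_n(t)\ge e^{-t^2/2-o(t^2)}.\tag{5}
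$$
Second, these bounds produce infinitely many zeros of the analytic function $\ell(1,\cdot)$ in a compact interval. This yields (A). Third, under criticality, Proposition 1 gives
$$
\mathbb P(T_n>t)\approx\frac{2}{\alpha(b)}\{1+\psi(b)\}^n\,\bar\Phi(t),\qquad nH(b)\asymp t^2,
$$
for $t\to\infty$ with $t=o(\sqrt n)$. Consequently $M_{n,d}$ behaves like $N_r$ for an effective number $r$. Conditions (B) and (C) express the requirement that $r\le\{1+o(1)\}d$.

## 3 Comments on the proof technique and refinements

The tail analysis builds on several earlier ideas. Linearizing $T_n$ through $\sum_if(bX_{i1})$ follows Shao (1997). Integration over the scale $b$ appears in Logan et al. (1973) and in the method of mixtures (de la Peña et al., 2004). The Gaussian shape of the limiting tail under stable attraction, including the factor $2/\alpha$, also goes back to Logan et al. (1973). Shao (1997) and Jing et al. (2008) established logarithmic moderate deviations, and Jing et al. (2004) gave saddlepoint approximations at thresholds of order $\sqrt n$. Here we need relative error $o(1)$ throughout the moderate range, with neither a density nor regular variation. We therefore prove the required expansion in full.

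The difference between (i) and (ii) has a simple explanation. In fixed dimension, Šidák's inequality bounds the whole distribution of $|T_n|$ by that of $|N(0,1)|$, and the second moment then forces equality. In growing dimension, only the far tail is constrained. A skewed stable law can put mass $(2/\alpha)\bar\Phi(t)$ in one tail and negligible mass in the other. This fits under the Gaussian value $2\bar\Phi(t)$ precisely when $\alpha\ge1$.

Two refinements remain open. We give no rate for $\Delta_{n,d}$. Also, the classification uses independence across coordinates. Corollary 1.2 disproves the high-dimensional converse in any model containing IID entries, but we do not decide whether (i) extends to dependent coordinates.

## 4 Proof of Theorem 1

The lemmas and propositions used below are proved in Sections 4.1 and 4.2, independently of Theorem 1. The approximation in (iii) implies that in (ii) by a diagonal argument. We first assume the latter.

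**Proof of (4).** Take $d=\lfloor1/\{2\bar\Phi(t)\}\rfloor$. Lemma 2(a) gives
$$
\{1-q_n(t)\}^d\ge\{1-2\bar\Phi(t)\}^d-\Delta_{n,d}.\tag{6}
$$
Letting $n\to\infty$ and then $t\to\infty$, the right-hand side becomes $e^{-1}+o(1)$. This proves (4).

**Proof of (5).** Define $s_k$ by $\bar\Phi(s_k)=2^{-k}$, so that $s_1=0$. By Lemma 2(b), for every $d$,
$$
d\,q_n(s_{k+1})\ge\tfrac12\big[1-\{1-q_n(s_k)\}^d\big]-\tfrac32\Delta_{n,d}.
$$
Let $q:=\liminf_nq_n$ and fix $\eta\in(0,1/5)$. Choose an integer $d_0\ge1/\eta$ such that $\limsup_n\Delta_{n,d}\le\eta^2$ for all $d\ge d_0$. Since $\{1-q_n(0)\}^{d_0}\le\Delta_{n,d_0}$, we have $q(0)\ge\eta/d_0$.

Suppose $q(s_k)\ge\varepsilon$, where $0<\varepsilon\le\eta/d_0$. Take $d=\lceil\eta/\varepsilon\rceil$, so that $d_0\le d\le(1+\eta)\eta/\varepsilon$. Then
$$
q(s_{k+1})\ge\frac{(1-e^{-\eta})-3\eta^2}{2d}\ge\frac{1-5\eta}{2}\,\varepsilon.
$$
By induction, $q(s_k)\ge(\eta/d_0)\{(1-5\eta)/2\}^{k-1}$. Since $s_k^2\sim2k\log2$ and $\eta$ is arbitrary, (5) follows.

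**Proof that (4) and (5) imply (A).** We proceed in four steps.

*Step 1: the bound (3).* Suppose $|m(b)|/H(b)\to\infty$ along a sequence $b\to0$. Take $n=\lceil1/|m(b)|\rceil$ and write $x_i=bX_{i1}$. Then $nH(b)\to0$, so $\sum_ix_i^2\to0$ in probability. The sum $\sum_ix_i/(1+x_i^2)$ has absolute mean tending to one and variance at most $nH(b)$. It differs from $\sum_ix_i$ by at most $\sum_i|x_i|^3$. Hence $|T_n|\to\infty$ in probability, contradicting (4).

*Step 2: an upper bound for $\psi$.* Fix $\lambda\in[1/2,1)$ and $s>0$. Take $n=\lceil s/H(b)\rceil$ and $W=\sum_if(bX_{i1})$. Then $W\le T_n^2/2$. By (2) and (3), $\mathbb Ee^{2W}$ stays bounded as $b\to0$. The reverse Fatou lemma and (4) therefore give
$$
\limsup_{b\to0}e^{n\Lambda(\lambda,b)}\le1+\int_1^\infty\limsup_{n}q_n\big(\sqrt{2\lambda^{-1}\log v}\big)\,dv<\infty.
$$
The bound does not depend on $s$. Let $s\to\infty$ and then $\lambda\uparrow1$, using $|\partial_\lambda\Lambda|\le CH$ for small $b$. We obtain
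$$
\limsup_{b\to0}\psi(b)/H(b)\le0.\tag{7}
$$
Thus every limit functional satisfies $\ell(1,z)\le0$ for all $z\ne0$.

*Step 3: growth of $H$.* There is $c>0$ such that, for small $|b|$,
$$
\psi(b)\ge-H(b)/2\quad\Longrightarrow\quad bH'(b)\ge cH(b).\tag{8}
$$
Indeed, $bH'(b)/H(b)=2\int(1+x^2)^{-1}d\mu_b$. If (8) failed, some limit functional would have $\ell(1,1)\ge-1/2$, with $\mu$ a probability measure on $\{\pm\infty\}$. Then $\ell(1,z)=az-1$. Step 2 forces $a=0$, a contradiction.

*Step 4: the matching lower bound.* Let $b_k\downarrow0$ and $h_k=H(b_k)$. For rational $\tau\in[1,2]$, take $n_k=\lceil t_k^2/(\tau h_k)\rceil$. If $t_k\to\infty$ slowly enough, (5) gives $q_{n_k}(t_k)\ge e^{-t_k^2/2-o(t_k^2)}$ for all such $\tau$. Apply Lemma 4 to $X$ and $-X$. It yields $\beta_k(\tau)\ne0$ with $ch_k\le H(\beta_k(\tau))\le Ch_k$ and
$$
\Lambda(\lambda,\beta_k(\tau))\ge\{(\lambda-1)\tau/2-o(1)\}h_k,\qquad 1/2\le\lambda\le2.\tag{9}
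$$

Taking $\lambda=1$ shows that (8) applies. The function $bH'(b)$ varies by a factor of at most $4$ on each dyadic interval $[2^j,2^{j+1}]$. Hence $H$ increases by at least $ch_k$ on the dyadic interval containing $|\beta_k(\tau)|$, while remaining below $Ch_k$. The number of dyadic intervals with these two properties is bounded uniformly in $k$.

Label these intervals and pass to a diagonal subsequence on which, for each $\tau$, the label and the sign of $\beta_k(\tau)$ are eventually constant. Infinitely many $\tau$ share a label and a sign. After a further extraction, there are $\gamma_k$ with $H(\gamma_k)\asymp h_k$ such that $\beta_k(\tau)/\gamma_k\to z(\tau)\in[1,2]$ for all these $\tau$.

Take a limit functional along $(\gamma_k,h_k)$. By (7) and (9),
$$
\ell(1,z(\tau))=0,\qquad\partial_\lambda\ell(1,z(\tau))=\tau/2.
$$
The points $z(\tau)$ are therefore distinct, and analyticity (Lemma 3(a)) shows that $\mathcal L$ is critical. By Lemma 3(b), $H_{\mathcal L}$ increases from $0$ to $\infty$. Since $H(b_k)=h_k$, this implies $b_k\asymp|\gamma_k|$. Hence $\psi(\operatorname{sign}(\gamma_k)b_k)=o(h_k)$, and (7) gives $\psi(b_k^*)=o(h_k)$. Every sequence $b_k\downarrow0$ has such a subsequence, which proves (A).

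**Necessity of (B).** Suppose $\alpha(b_k^*)\to\alpha_0<1$ along $b_k\downarrow0$. Passing to a subsequence and changing the sign of $X$ if needed, assume $b_k^*=b_k$. A limit functional along $b_k$ is critical by Lemma 3(c). Normalize $h_k$ so that $K(1)=1$, and put $n_k=\lceil t_k^2/h_k\rceil$.

Let $t_k\to\infty$ slowly enough that (4) applies to $(n_k,t_k)$ and that $n_k\psi(zb_k)\to0$ uniformly for $z\in[1/2,2]$. Proposition 1 gives $\mathbb P(T_{n_k}>t_k)\sim(2/\alpha_0)\bar\Phi(t_k)$, which contradicts (4).

**Necessity of (C) in (iii).** Suppose $\psi(b_k)>0$ along $b_k\to0$. We may assume $b_k>0$. Since $\psi(b)+\psi(-b)\le0$, we have $b_k^*=b_k$, and we again obtain a critical functional with $K(1)=1$.

Choose increasing integers $n_k$ with $n_k\psi(b_k)\to\infty$, and set $t_k^2=2n_k\partial_\lambda\Lambda(1,b_k)$. By Lemma 3(b), $t_k^2\sim n_kh_k$, so $t_k\to\infty$ and $t_k^2=o(n_k)$. Proposition 1, with $b'=b_k$, gives $q_{n_k}(t_k)/\bar\Phi(t_k)\to\infty$. For $d_k=\lfloor1/\{2\bar\Phi(t_k)\}\rfloor$, inequality (6) then shows $\liminf\Delta_{n_k,d_k}\ge e^{-1}$. As $\log d_k=o(n_k)$, the approximation in (iii) fails.

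**Sufficiency in (ii) and (iii).** Assume (A) and (B), and let $d\to\infty$ with $\log d=o(n)$. By Proposition 2, $\Delta_{n,d}\to0$ provided that
$$
\limsup n\psi(b)\le0\quad\text{for every sequence }b\text{ with }H(b)\asymp n^{-1}\log d.\tag{10}
$$
Condition (C) implies (10), which proves (iii). If the approximation in (ii) failed, we could choose $d_k\to\infty$, and $n_k$ arbitrarily large given $d_k$, with $\Delta_{n_k,d_k}$ bounded away from zero. By (A), condition (10) holds when $n_k$ grows sufficiently fast. This is a contradiction.

**Proof of (i).** Sufficiency follows from the univariate central limit theorem for $T_n$ and independence.

Conversely, suppose $\Delta_{n,d}\to0$ for a fixed $d$. Inequality (6) holds for this $d$ as well, so $\limsup_nq_n(t)\le2\bar\Phi(t)$ for all $t\geq0$. Giné et al. (1997, Theorem 2.5) show that a stochastically bounded sequence of IID self-normalized sums is uniformly sub-Gaussian. Thus $T_n^2$ is uniformly integrable. As in their paper,
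$$
\mathbb ET_n^2=1-\mathbb P(X=0)^n+n(n-1)\int_0^\infty\big(\mathbb EXe^{-sX^2}\big)^2\big(\mathbb Ee^{-sX^2}\big)^{n-2}ds.\tag{11}
$$
Every limit law of $|T_n|$ is therefore stochastically dominated by $|N(0,1)|$ and has second moment at least one. It must be the law of $|N(0,1)|$. Hence (4) and (5) hold, and so does (A). Moreover, the last term in (11) tends to zero.

Take a limit functional along $(b_k,H(b_k))$. Put $n=\lceil1/H(b_k)\rceil$ and $s=z^2b_k^2$ in (11). Fatou's lemma and continuity give $\mathcal L[xe^{-z^2x^2}]=0$ for all $z>0$. Differentiating in $z^2$ gives $\mathcal L[x^{2j+1}e^{-x^2/2}]=0$ for all $j\geq0$. By dominated convergence, $\mathcal L[e^{-x^2/2}\sinh x]=0$, that is, $\ell(1,1)=\ell(1,-1)$.

Lemma 3(c) now shows that $\mu$ is concentrated at $0$. Thus $\mu_b\Rightarrow\delta_0$ as $b\to0$, and consequently
$$
x^2\mathbb P(|X|>x)=o\big(\mathbb E[X^2\mathbf 1\{|X|\le x\}]\big).
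$$
This is Lévy's criterion for DAN. It gives $H(b)=o(b)$ and $m(b)/b\to\mathbb EX$, so (3) forces $\mathbb EX=0$. ∎

**Proof of Corollary 1.1.** Write $\bar F(x)=\mathbb P(|X|>x)$ and
$$
\nu(dx)=\alpha\big(p\mathbf 1\{x>0\}+(1-p)\mathbf 1\{x<0\}\big)|x|^{-\alpha-1}dx.
$$
By Karamata's theorem, $\mathbb Eg(bX)/\bar F(1/b)\to\int g\,d\nu$ as $b\downarrow0$, for bounded, almost everywhere continuous $g$ that is $O(x^2)$ at zero. In particular, $H(b)\asymp\bar F(1/b)$, and every limit functional has $K(z)=z^\alpha K(1)$ for $z>0$. Under (A), Lemma 3 therefore gives $\alpha(b^*)\to\alpha$. So (B) becomes $\alpha\ge1$, and it remains to decide (A).

Let $1<\alpha<2$. Condition (3) forces $\mathbb EX=0$. In that case Karamata's theorem gives
$$
\psi(b)/\bar F(1/b)\to\alpha\{p\kappa_++(1-p)\kappa_-\}.
$$
The limit for $\psi(-b)$ has $p$ and $1-p$ exchanged. The two limits have a negative sum, so (A) holds exactly when one of them vanishes. This is (a).

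Let $\alpha=1$ and $\rho(x)=\mathbb E[X\mathbf 1\{|X|\le x\}]/\{x\bar F(x)\}$. Condition (3) makes $\rho$ bounded at infinity. Then $\rho(sx)-\rho(x)\to(2p-1)\log s$ for every $s>1$, which forces $p=1/2$. When $p=1/2$,
$$
\psi(\pm b)/\bar F(1/b)=\pm\rho(1/b)+\int(e^{-x^2/2}\cosh x-1)\,\nu(dx)+o(1).
$$
For the Cauchy law with scale $1$ and location $0$, we have $\rho=0$ and $\bar F(1/b)\sim2b/\pi$. Equation (12) below therefore identifies the integral as $-\pi x_*/2$. This gives (b). ∎

**Proof of Corollary 1.2.** (a) Let $X$ be Cauchy with scale $1$ and location $x_0$. Put $\mathcal M(\zeta)=\sqrt{2e/\pi}\int_0^\infty e^{-\xi^2/2-\zeta\xi}d\xi$. Fourier inversion of $e^f$ gives, for $b>0$,
$$
1+\psi(b)=\operatorname{Re}\mathcal M\big(i+b(1-ix_0)\big).
$$
We have $\mathcal M'(\zeta)=\zeta\mathcal M(\zeta)-\sqrt{2e/\pi}$ and $\mathcal M(i)=1-i\sqrt{2/\pi}\int_0^1e^{s^2/2}ds$. Hence $\mathcal M'(i)=i-x_*$ and $\mathcal M''(i)=-i\sqrt{2e/\pi}$, so
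$$
\psi(b)=(x_0-x_*)b-\sqrt{2e/\pi}\,x_0b^2+O(b^3).\tag{12}
$$
For $\psi(-b)$, replace $x_0$ by $-x_0$.

At $x_0=x_*$, we obtain $-\psi(b^*)\asymp b^2$, while $H(b)\asymp b$. Thus (A) and (C) hold, and $\alpha(b^*)\to1$ as in the preceding proof. Theorem 1(iii) applies. In Proposition 2, $\theta\sim e^\Gamma$ with $-\Gamma\asymp(\log d)^2/n$. Hence $\theta\to1$ if and only if $\log d=o(\sqrt n)$.

(b) Take $\nu$ with $p=p_\alpha$. Let the law of $X$ equal $\varepsilon\nu$ on $\{|x|>1\}$, and place the remaining mass in a measure $\sigma$ on $\{-1/2,1\}$ so that $\mathbb EX=0$. This is possible for small $\varepsilon$, and $\int x^3d\sigma\to1/4$ as $\varepsilon\to0$. For $b>0$, the choice of $p_\alpha$ gives $\int(e^{f(bx)}-1-bx)\,\nu(dx)=0$. Since
$$
e^{f(x)}=1+x-x^3/3-x^4/12+O(x^5)\quad\text{as }x\to0,\tag{13}
$$
it follows that
$$
\psi(b)=-\frac{b^3}{3}\int_{[-1,1]}x^3\,d(\sigma-\varepsilon\nu)+O(b^4).
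$$
Fix $\varepsilon$ small. Then $-\psi(b)\asymp b^3$ and $-\psi(-b)\asymp H(b)\asymp b^\alpha$. Conditions (A), (B) and (C) hold. In Proposition 2, $\theta\to1/\alpha$ when $n(n^{-1}\log d)^{3/\alpha}\to0$.

(c) Conditions (A) and (B) follow from Theorem 1(i) and (ii). For symmetric $X$, condition (C) follows from $\cosh x\le e^{x^2/2}$. In the other case, (13) and dominated convergence give $\psi(b)=-b^4\mathbb EX^4/12+o(b^4)$. ∎

### 4.1 Technical Lemmas

**Lemma 2.** *Let $R$ be a $d\times d$ correlation matrix.*

*(a) $\mathbb P(\|Z^R\|_\infty\le t)\ge\{1-2\bar\Phi(t)\}^d$ for $t\ge0$.*

*(b) The ratio $\mathbb P(\|Z^R\|_\infty>t)/\bar\Phi(t)$ is nondecreasing on $[0,\infty)$.*

**Proof of Lemma 2.** Part (a) is the inequality of Šidák (1967). For (b), we use the conditioning argument in Chernozhukov et al. (2015). Delete coordinates that duplicate others up to sign. Then $\|Z\|_\infty$ has density
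$$
2\phi(s)\sum_j\mathbb P\big(-(1+R_{kj})s\le Z_k-R_{kj}Z_j\le(1-R_{kj})s\text{ for all }k\neq j\big).
$$
The sum is nondecreasing in $s$. So is its $\phi$-weighted average over $[t,\infty)$, as a function of $t$. ∎

For a limit functional, write $\langle g\rangle_z:=\mathcal L[g(zx)e^{f(zx)}]$ and $D:=z\partial_z$. Thus $K(z)=\langle x^2\rangle_z$.

**Lemma 3.** *Assume (3), and let $\mathcal L$ be a limit functional along $(\beta_k,h_k)$.*

*(a) The function $\ell(1,\cdot)$ is real analytic on each open half-line. If $\mu$ is not concentrated at $0$, then $\ell(1,z)+\ell(1,-z)<0$ for all $z>0$.*

*(b) If $\mathcal L$ is critical, then $H_{\mathcal L}$ and $K$ increase strictly from $0$ to $\infty$ on $(0,\infty)$, and $0\in\operatorname{supp}\mu$. The limit $\alpha_z:=\lim_k\alpha(z\beta_k)$ lies in $(0,2]$, and*
$$
\langle f\rangle_z=\frac K2,\quad\langle f^2\rangle_z=\frac{\alpha_zK}2,\quad\langle x^2f\rangle_z=0,\quad\langle x^4\rangle_z=(4-2\alpha_z)K,\quad DK=\alpha_zK.\tag{14}
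$$

*(c) Assume (A). If $\mu$ is concentrated at $0$, then $\ell(1,z)=0$ for all $z\neq0$ and $\alpha_z=2$. Otherwise, $\ell(1,\cdot)$ vanishes on one half-line and is strictly negative on the other.*

**Proof of Lemma 3.** (a) The integrand defining $\ell(1,z)$ is holomorphic in the sectors $|\arg(\pm z)|<\pi/4$. It is bounded there uniformly in $x$ and locally uniformly in $z$. This gives analyticity. Next,
$$
\ell(1,z)+\ell(1,-z)=2\mathcal L[e^{-z^2x^2/2}\cosh(zx)-1].
$$
The corresponding $\tilde g$ vanishes at $0$ and is strictly negative elsewhere on $[-\infty,\infty]$.

(b) Applying $D$ to $\ell(1,z)=0$ gives $\langle x-x^2\rangle_z=0$. For a universal constant $C$,
$$
\frac{x^2}{1+x^2}\le-(e^{f(x)}-1)+(x-x^2)e^{f(x)}+Cx^2e^{f(x)},\qquad x^2e^{f(x)}\le\frac{Cx^2}{(1+x^2)^2}.
$$
The first inequality follows from a Taylor expansion near zero, and from $1-x+x^2\le Cx^2$ elsewhere. Since $\mathcal L$ is a positive functional, we get $H_{\mathcal L}\le CK\le C'DH_{\mathcal L}\le2C'H_{\mathcal L}$. Hence both $H_{\mathcal L}$ and $K$ tend to $0$ at $0$ and to $\infty$ at $\infty$. If $\mu$ vanished near zero, $H_{\mathcal L}$ would be bounded. So $0\in\operatorname{supp}\mu$, and $\langle f^2\rangle_z>0$.

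Now use $D\langle g\rangle_z=\langle xg'+(x-x^2)g\rangle_z$. With $g=x-x^2$, it gives $\langle x^4\rangle_z=2\langle x^3\rangle_z$. With $g=x^2$, it gives $DK=2K-\langle x^4\rangle_z/2=2\langle f^2\rangle_z$. Since $\alpha_z=2\langle f^2\rangle_z/K$, the remaining claims follow.

(c) Condition (A) gives $\max\{\ell(1,z),\ell(1,-z)\}=0$ for all $z>0$. By analyticity, one of the two functions vanishes identically. If $\mu$ is concentrated at zero, then $\ell(1,z)=az$, so $a=0$. Also $\langle x^4\rangle_z=0$, so $\alpha_z=2$. Otherwise, apply (a). ∎

For $b>0$, put
$$
u:=b\Big(\sum_iX_{i1}^2\Big)^{1/2},\qquad W:=\sum_if(bX_{i1})=uT_n-u^2/2.
$$
Fix a continuous probability density $w$ supported in $[-1,1]$. For fixed $y\in\mathbb R$ and $t\ge2+|y|$, define
$$
G(b):=\mathbb E\big[u\,w(u-t)\mathbf 1\{W-t^2/2>uy/t-(u-t)^2/2\}\big],
$$
$$
I(b):=\max_{1/2\le\lambda\le2}\{\lambda t^2/2-n\Lambda(\lambda,b)\}.
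$$

**Lemma 4.** *We have $\mathbb P(T_n>t+y/t)=\int_0^\infty G(b)\,db/b$. Under (3), there are $\delta>0$ and $C=C(y)$ with the following property. If $t^2\le\delta n$ and $\mathcal B:=\{b>0:\delta t^2\le nH(b)\le4t^2\}$, then*
$$
\int_{(0,\infty)\setminus\mathcal B}G(b)\frac{db}b\le Ct^2e^{-3t^2/4},\qquad\int_BG(b)\frac{db}b\le Ct^2e^{-\inf_BI}
$$
*for every Borel set $B\subset\mathcal B$.*

**Proof of Lemma 4.** Let $V=u/b$. When $V>0$, the event in the definition of $G$ is $\{T_n>t+y/t\}$, and $\int_0^\infty Vw(bV-t)\,db=1$. The identity follows by Fubini's theorem.

Where the integrand of $G$ is nonzero, $u\ge1$ and $W\ge t^2/2-C$. For $\lambda\in[1/2,2]$ and $nH(b)\le4t^2$, we therefore have
$$
G(b)\le Ce^{-\lambda t^2/2}\,\mathbb E[u^2e^{\lambda W}]\le C\,nbH'(b)\,e^{n\Lambda(\lambda,b)-\lambda t^2/2}.
$$
Here we used $x^2e^{\lambda f(x)}\le Cx^2(1+x^2)^{-2}$ and $|\Lambda|\le CH$. Optimizing over $\lambda$ and integrating proves the second bound. On $\{nH(b)<\delta t^2\}$, take $\lambda=2$. For small $\delta$, the contribution is at most $Ct^2e^{-3t^2/4}$.

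Finally, let $nH(b_1)=4t^2$. Since $1-e^{-s}\ge s/(1+s)$, the contribution of $b>b_1$ is at most
$$
\mathbb P(b_1V\le t+1)\le e^{(t+1)^2}\big(\mathbb Ee^{-b_1^2X^2}\big)^n\le e^{(t+1)^2-4t^2}\le e^{-t^2}.\qquad∎
$$

### 4.2 Tail and Gaussian approximation

In this subsection, $n\to\infty$ along any subsequence, and we suppress the dependence of $t$, $\beta$ and $d$ on $n$.

**Proposition 1.** *Assume (3). Let $t\to\infty$ with $t^2=o(n)$, and let $\mathcal L$ be a critical limit functional along $(\beta,t^2/n)$, where $\beta>0$. Define $z_0$ by $K(z_0)=1$, and put $\alpha_0=\alpha_{z_0}$. There are numbers $\Gamma=o(t^2)$ such that, for every fixed $y$,*
$$
\mathbb P(T_n>t+y/t)\sim\frac2{\alpha_0}\,e^{\Gamma-y}\,\bar\Phi(t).
$$
*Moreover, $n\Lambda(1,b')\le\Gamma\le n\Lambda(1,b'')$ for some $b',b''\sim z_0\beta$. The lower bound holds for any $b'\sim z_0\beta$ satisfying $2n\partial_\lambda\Lambda(1,b')=t^2$.*

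**Proof of Proposition 1.** *Step 1: the saddle point.* Write $I(\beta z)=t^2\{1/2+J_n(z)\}$. Locally uniformly,
$$
J_n(z)\to J(z):=\max_{1/2\le\lambda\le2}\{(\lambda-1)/2-\ell(\lambda,z)\}.
$$
The function $\ell$ is strictly convex in $\lambda$, with $\ell(1,z)=0$ and $\partial_\lambda\ell(1,z)=K(z)/2$. Thus $J\ge0$, with equality only at $z_0$. By Lemma 3(b), $\mathcal B/\beta$ stays in a compact subset of $(0,\infty)$. Lemma 4 shows that values of $z$ outside any fixed neighborhood of $z_0$ contribute at most $e^{-(1/2+c)t^2}$.

On a small neighborhood, the implicit function theorem gives an interior maximizer $\lambda_n(z)$ and the convergence $J_n\to J$ in $C^2$. By (14),
$$
D^2J(z_0)=\frac{\{D\partial_\lambda\ell(1,z_0)\}^2}{\partial_\lambda^2\ell(1,z_0)}=\frac{\alpha_0}2.
$$
Hence $J_n$ has a unique minimizer $z_n\to z_0$ in this neighborhood. Put $\Gamma=-t^2J_n(z_n)=o(t^2)$. For $z=z_ne^{v/t}$ with $v$ fixed,
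$$
t^2\{J_n(z)-J_n(z_n)\}\to\alpha_0v^2/4,\qquad tDJ_n(z)\to\alpha_0v/2,\qquad\lambda_n(z)\to1.\tag{15}
$$
The first expression is at least $cv^2$ throughout the neighborhood.

Taking $\lambda=1$ in the definition of $I$ gives the upper bound on $\Gamma$, with $b''=\beta z_n$. Since $K$ is strictly increasing, the equation $2n\partial_\lambda\Lambda(1,b')=t^2$ has a solution $b'\sim z_0\beta$. At any such solution $\lambda_n=1$, so $\Gamma\ge-t^2J_n(b'/\beta)=n\Lambda(1,b')$.

*Step 2: change of measure.* For $z$ in the neighborhood, put $b=\beta z$ and $\lambda=\lambda_n(z)$. Let $dQ=e^{\lambda W-n\Lambda(\lambda,b)}d\mathbb P$. The variables $x_i=bX_{i1}$ remain IID under $Q$. With
$$
Y:=W-t^2/2,\qquad U:=(u^2-t^2)/(2t),
$$
we have
$$
G(b)=e^{-I(b)}\,\mathbb E_Q\big[u\,w(u-t)e^{-\lambda Y}\mathbf 1\{Y>uy/t-(u-t)^2/2\}\big].\tag{16}
$$
The choice of $\lambda$ gives $\mathbb E_QY=0$. Differentiating $J_n$ gives $DJ_n(z)=\lambda\mathbb E_QU/t$.

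Fix $v$. By (14), the covariance matrix of $(Y/t,U)$ tends to $\operatorname{diag}(\alpha_0/2,\,1-\alpha_0/2)$. Also $n\mathbb E_Q[|f(x_1)|^3+x_1^6]=O(t^2)$. Lyapunov's theorem and (15) show that $(Y/t,U)$ converges in law under $Q$ to
$$
N(0,\alpha_0/2)\otimes\gamma_v,\qquad\gamma_v:=N(\alpha_0v/2,\,1-\alpha_0/2).\tag{17}
$$

*Step 3: a local limit in $Y$.* Let $\varphi(\xi,\eta)=\mathbb E_Qe^{i\xi Y+i\eta U}$. For fixed $A$ and $\eta$, we claim that for large $n$,
$$
|\varphi(\xi,\eta)|\le Ce^{-ct^2\xi^2},\qquad|\xi|\le A,\tag{18}
$$
uniformly over $z$ in the neighborhood. Put $\zeta=\xi f(x_1)+\eta x_1^2/(2t)$ and $H=H(b)$. Since $0\in\operatorname{supp}\mu$, restricting to small $|x_1|$ gives $\mathbb E_Q[1-\cos(\xi f(x_1))]\ge c\xi^2H$. The inequality $1-\cos(s+s')\ge(1-\cos s)/2-s'^2/2$ then gives
$$
\mathbb E_Q[1-\cos\zeta]\ge c\xi^2H-C\eta^2H/t^2.
$$
By (2) and (3), $|1-\mathbb E_Qe^{i\zeta}|\le C(|\xi|+|\eta|/t)H$. Insert both bounds in the identity
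$$
|\mathbb E_Qe^{i\zeta}|^2=1-2\mathbb E_Q[1-\cos\zeta]+|1-\mathbb E_Qe^{i\zeta}|^2.
$$
Since $H\to0$ and $nH\asymp t^2$, this proves (18).

We next use the smoothing device of Breiman (1968, Chapter 10). Let $\omega$ be the convolution of $(1-\cos s)/s^2$ with $(1+s^2)^{-1}$. It is integrable and satisfies $\omega(s)\ge c/(1+s^2)$. Its Fourier transform $\hat\omega(\xi)=\int e^{-i\xi s}\omega(s)ds$ is continuous and supported in $[-1,1]$. By (17), (18) and dominated convergence,
$$
t\,\mathbb E_Q[\omega(Y)e^{isY+i\eta U}]=\frac1{2\pi}\int\hat\omega(\xi/t-s)\varphi(\xi/t,\eta)\,d\xi\to\frac{\hat\omega(-s)}{\sqrt{\pi\alpha_0}}\int e^{i\eta r}\gamma_v(dr).
$$
By Lévy's continuity theorem, the finite measures $t\,\omega(Y)Q(dY,dU)$ converge weakly to $(\pi\alpha_0)^{-1/2}\omega(Y)\,dY\,\gamma_v(dU)$. By (18), their total masses are bounded uniformly in $z$.

Divide the integrand in (16) by $t\,\omega(Y)$. The result is uniformly bounded. It converges locally uniformly off the curve $Y=y-U^2/2$, which is null for the limiting measure. Therefore the expectation in (16) is bounded uniformly in $z$, and for fixed $v$ it tends to
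$$
\frac{e^{-y}}{\sqrt{\pi\alpha_0}}\int e^{r^2/2}w(r)\,\gamma_v(dr).
$$

*Step 4: integration over the scale.* Since $db/b=dv/t$, Lemma 4, (15) and dominated convergence give
$$
\mathbb P(T_n>t+y/t)\sim\frac{e^{-t^2/2+\Gamma-y}}{t\sqrt{\pi\alpha_0}}\int e^{-\alpha_0v^2/4}\int e^{r^2/2}w(r)\,\gamma_v(dr)\,dv.
$$
The mixture of $\gamma_v$ over $v\sim N(0,2/\alpha_0)$ is $N(0,1)$. The double integral thus equals $\sqrt{4\pi/\alpha_0}/\sqrt{2\pi}$. The claim follows from $\bar\Phi(t)\sim\phi(t)/t$. ∎

**Proposition 2.** *Assume (A), and let $d\to\infty$ with $\log d=o(n)$. Let $t$ be a $(1-1/d)$-quantile of $|T_n|$, and put $\theta=q_n(t)/\{2\bar\Phi(t)\}$. Then $N_r$ is consistent if and only if $r\sim\theta d$. In particular, $\Delta_{n,d}\to0$ if $\limsup\theta\le1$.*

*Every subsequence has a further subsequence, with a limit functional at the scale $H(\beta)=t^2/n$, along which*
$$
\theta\sim\tfrac12(e^{\Gamma_+}+e^{\Gamma_-})\ \text{ if }\mu\text{ is concentrated at }0,\qquad\theta\sim e^\Gamma/\alpha_0\ \text{ otherwise}.\tag{19}
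$$
*Each exponent lies between two values of $n\log\{1+\psi(b)\}$ with $H(b)\asymp n^{-1}\log d$. In the second case these $b$ satisfy $b=|b|^*$, and $\alpha_0$ is a limit point of $\alpha(b^*)$ as $b\downarrow0$.*

**Proof of Proposition 2.** First let $t\to\infty$ be arbitrary, with $t^2=o(n)$. Choose $\beta>0$ with $H(\beta)=t^2/n$, and pass to a limit functional.

If $\mu$ is concentrated at zero, Lemma 3(c) allows us to apply Proposition 1 to both $X$ and $-X$, with $\alpha_0=2$. Otherwise, Proposition 1 applies to one sign. For the other sign, $\ell(1,\cdot)\le-c$ on a compact set containing $\mathcal B/\beta$. Lemma 4, with $\lambda=1$, bounds that tail by $e^{-(1/2+c')t^2}$, which is negligible. This gives (19) at the threshold $t$. Since the subsequence was arbitrary, it also gives
$$
q_n(t+y/t)\sim e^{-y}q_n(t),\qquad\log q_n(t)\sim-t^2/2.\tag{20}
$$

Now let $t$ be the stated quantile. The second relation in (20) yields $t^2\sim2\log d$. For every $\varepsilon>0$, we have $q_n(t)\le1/d\le q_n(t-\varepsilon/t)$. The first relation therefore yields $dq_n(t)\to1$, and hence
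$$
\mathbb P(M_{n,d}\le t+y/t)\to\exp(-e^{-y}).
$$
The probabilities $\mathbb P(N_r\le t+y/t)$ have the same limit if and only if $2r\bar\Phi(t)\to1$, that is, $r\sim\theta d$. The limit is a continuous distribution function, so both convergences are then uniform in $y$. If $\limsup\theta\le1$, take $r=\min\{d,\lceil\theta d\rceil\}$. ∎
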